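# One-pass computation of negative curvature directions: storage bounds in terms of the starting vector

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many vectors must be stored to extract a good negative curvature direction of a symmetric matrix from a single Lanczos run, with no further matrix–vector product. We work in exact arithmetic and assume a known lower bound $\omega$ on the component of the normalized starting vector along a leftmost eigenvector. Storage is counted in vectors of length $n$, besides those of the Lanczos recurrence and arrays of coefficients.

With $m+2$ vectors we match the leftmost Ritz value, whenever it is negative, within the factor $\max\{8,\,2(2/\omega)^{2/m^2}\}$. This replaces the condition number in a theorem of Fasano and Roma by a constant independent of the matrix. The factor $1+\epsilon$ is reached with $O\big(\sqrt{\log(1/\epsilon)\log(1/(\epsilon\omega))}\big)$ vectors. Hence $O(\sqrt{\log n})$ vectors suffice for a random start, at fixed accuracy and failure probability. Among deterministic one-pass methods that store linear combinations of Lanczos vectors, and for worst-case data, the first exponent is optimal up to two vectors. The second bound is optimal up to a constant when $\omega\le\epsilon\le1/4$.

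**Keywords** Lanczos process · Large scale optimization · Negative curvature directions · Limited storage · Lower bounds

## 1 Introduction

This paper concerns the computation of negative curvature directions of a large symmetric matrix $A$ during the iterative solution of a system $As=b$. The motivating case is Newton's equation in a truncated Newton method for minimizing $f:\mathbb R^n\to\mathbb R$.

A vector $d$ has negative curvature if $\rho(d)=d^TAd/\|d\|^2<0$. Following McCormick [15] and Moré and Sorensen [16], linesearch methods reach second order critical points by using bounded nonascent directions $d^j$ for which

$$(d^j)^T\nabla^2f(x_j)d^j\to0\quad\text{implies}\quad\min\{0,\lambda^{\min}(\nabla^2f(x_j))\}\to0.\tag{1.1}$$

For unit vectors, this follows from an inequality

$$0>\lambda^{\min}(A)\ge\Gamma\,\rho(d)\tag{1.2}$$

whose *factor* $\Gamma$ does not depend on $j$. The Lanczos process yields such a direction if its basis is stored [14] or generated a second time [9].

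Fasano and Roma [8, Theorem 3.2] avoid both costs with a planar Conjugate Gradient (CG) method and four additional vectors. They assume that $A$ is nonsingular and that exactly $n$ steps are performed. They obtain (1.2) with $\Gamma=\kappa(\tilde L_n)^2$, the squared condition number of a triangular factor produced by the run. Their direction really can be poor: we show in Sect. 4 that it may lose a factor of order $\omega^{-2}$ already for $n=3$.

Later constructions use conjugate directions [6, 4], the SYMMBK factorization [7] or MINRES residuals [13]. We know of no factor independent of $A$ for them. Royer, O'Neill and Wright [17, Theorem 1] make a separate CG run on $A+\frac\epsilon2I$ with a random right-hand side. This guarantees, with high probability, curvature $-\epsilon/2$ when $\lambda^{\min}(A)<-\epsilon$, for one threshold $\epsilon$ chosen beforehand.

The closest work is Lanczos with compression, due to Casulli and Simunec [2] and adapted to eigenproblems by Casulli, Kressner and Shao [1]. It retains Ritz vectors and a rational Krylov space of dimension $O(\log(1/\mathrm{tol})\log(1/\mathrm{gap}))$, where the gap is a relative separation of Ritz values [1, (2.16)]. For gaps of order $n^{-c}$, this dimension is of order $\log n$ at fixed accuracy. That work also treats several eigenvectors and rounding errors, which we do not.

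We show that the worst-case storage is governed by the starting vector. Suppose that $b/\|b\|$ has a component of size at least $\omega$ along a leftmost eigenvector, with $\omega$ known. In exact arithmetic we prove the following.

- With $m+2$ vectors, every negative leftmost Ritz value is matched within the factor $\max\{8,2(2/\omega)^{2/m^2}\}$, and the final direction is never worse than that of [8] (Theorem 3.1). Four vectors thus give the factor $O(\omega^{-1/2})$.
- With $O\big(\sqrt{\log(1/\epsilon)\log(1/(\epsilon\omega))}\big)$ vectors the factor is $1+\epsilon$ (Theorem 3.2).
- A deterministic one-pass method storing $m$ linear combinations of Lanczos vectors has worst-case factor larger than $10^{-4}(2\omega)^{-2/m^2}$. For $\omega\le\epsilon\le1/4$, the least storage giving the factor $1+\epsilon$ in this class is $\Theta\big(\sqrt{\log(1/\epsilon)\log(1/\omega)}\big)$ (Theorem 4.2).

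The upper bounds hold at every step and allow $A$ to be singular. They need no spectral gap, norm bound or curvature threshold.

We borrow several ideas. Compressing the basis without disturbing the recurrence comes from [1, 2], detecting curvature through a shift from [17], and sharing one Krylov space among shifts from multi-shift solvers [11]. Bounding the spectrum through Lanczos polynomials and the starting component comes from van Dorsselaer, Hochstenbach and van der Vorst [5]. The new point is that this last bound holds on a complex disc, and so limits what is lost when vectors are discarded.

Section 2 introduces a compression step and estimates its effect. Section 3 gives the two algorithms and their use in optimization. Section 4 proves the lower bounds, and Sect. 5 concludes.

Throughout, $\|\cdot\|$ is the 2-norm, $\|\cdot\|_F$ the Frobenius norm, and $e_t$ the $t$th coordinate vector. We write $\langle x,x'\rangle_\sigma=x^T(A+\sigma I)x'$, and $\|x\|_\sigma^2=\langle x,x\rangle_\sigma$ where this form is positive definite. A *power* of $q$ is a number $q^i$ with $i\in\mathbb Z$.

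## 2 Tridiagonalizations and compressed representations

Let $A\in\mathbb R^{n\times n}$ be symmetric and $v_1=b/\|b\|$. We write step $t$ of the Lanczos process [10] as

$$Av_t=-\beta_{t-1}v_{t-1}+\alpha_tv_t-\beta_tv_{t+1},$$

where $\beta_0=0$, $\beta_t>0$ for $1\le t<\bar n$, and $\beta_{\bar n}=0$ at the last step $\bar n\le n$. The vectors $v_1,\dots,v_t$ are an orthonormal basis of the Krylov space $\mathcal K_t$. Let $T_t$ be the tridiagonal matrix $(v_i^TAv_j)_{i,j\le t}$, and put

$$\theta_t=\lambda^{\min}(T_t),\qquad a_t=\max\{0,-\theta_t\}.$$

By interlacing, $a_t$ is nondecreasing in $t$. We fix $\omega\in(0,1]$ and name our assumption on the data.

**Condition B** There is a unit vector $u$ with $Au=\lambda^{\min}(A)u$ and $|u^Tv_1|\ge\omega$.

### 2.1 Lanczos polynomials and relevant shifts

Define

$$\phi_1=1,\qquad\phi_{j+1}(z)=\frac{\det(T_j+zI)}{\beta_1\cdots\beta_j},\qquad y_t(z)=\sum_{j=1}^t\phi_j(z)v_j.$$

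These polynomials satisfy $\beta_j\phi_{j+1}=(\alpha_j+z)\phi_j-\beta_{j-1}\phi_{j-1}$. Hence $v_j=\phi_j(-A)v_1$ and, for $x\in\mathcal K_t$,

$$x^T(A+zI)\,y_t(z)=\chi_t(z)\,x^Tv_t,\qquad\chi_t(z)=\frac{\det(T_t+zI)}{\beta_1\cdots\beta_{t-1}}.\tag{2.1}$$

To $x\in\mathcal K_t$ we associate the polynomial $\hat x(z)=x^Ty_t(z)$, which does not change if $t$ is increased. Finally, let

$$I_t=\{s>a_t:\ \|y_t(s)\|\le1/\omega\}.$$

The polynomials $\phi_1,\dots,\phi_t$ have positive leading coefficients and real zeros not exceeding $a_t$. So they are positive and nondecreasing on $(a_t,\infty)$. For $t\ge2$, the set $I_t$ is therefore either empty or a bounded interval $(a_t,S_t]$. It depends only on $T_t$ and $\omega$, and $I_{t+1}\subseteq I_t$.

The next fact is a variant of the bounds in [5].

**Proposition 2.1** *If Condition B holds and $a_t<\xi\le-\lambda^{\min}(A)$, then $\xi\in I_t$.*

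*Proof* Let $s=-\lambda^{\min}(A)$. Since $u^Tv_j=\phi_j(s)u^Tv_1$, Bessel's inequality gives $\omega\|y_t(s)\|\le1$. Moreover $\|y_t(\xi)\|\le\|y_t(s)\|$. □

**Proposition 2.2** *Let $x\in\mathcal K_t$ and $\xi>a_t$.*

(i) *If $\xi<S\in I_t$ and $\hat x$ vanishes at $z_1,\dots,z_r$, counted with multiplicity, then*
$$|\hat x(\xi)|\le\frac{\|x\|}{\omega}\prod_{i=1}^r\frac{|z_i-\xi|}{S-\xi}.$$

(ii) *If $\hat x$ has a zero of multiplicity at least $D$ at $z_0\ge\xi$, then*
$$|\hat x(\xi)|\le\Big(\frac{z_0-\xi}{z_0-a_t}\Big)^{D}\|x\|\,\|y_t(\xi)\|.$$

*Proof* (i) For $j\le t$ the Taylor coefficients of $\phi_j$ at $\xi$ are nonnegative. Thus $|\phi_j(z)|\le\phi_j(S)$ on the complex disc $|z-\xi|\le S-\xi$. By the Cauchy–Schwarz inequality, $|\hat x(z)|\le\|x\|/\omega$ there. Jensen's inequality for analytic functions gives the claim with the product restricted to the $z_i$ in the open disc. The other factors are at least one.

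(ii) Use coordinates in the Lanczos basis. By (2.1), $y_t(z)=\chi_t(z)(T_t+zI)^{-1}e_t$ for $z>a_t$, and $\chi_t(z_0)\ne0$. With $R=(T_t+z_0I)^{-1}$, the hypothesis gives $x^TR^ie_t=0$ for $1\le i\le D$. The identity

$$(T_t+\xi I)^{-1}=\sum_{i=1}^{D}(z_0-\xi)^{i-1}R^i+(z_0-\xi)^DR^D(T_t+\xi I)^{-1}$$

then yields $\hat x(\xi)=(z_0-\xi)^Dx^TR^Dy_t(\xi)$. Finally $\|R\|\le1/(z_0-a_t)$. □

### 2.2 The compression step

We keep subspaces $U_t\subseteq\mathcal K_t$, starting from $U_1=\mathcal K_1$. For $t\ge2$ let $X_t=U_{t-1}\oplus\operatorname{span}\{v_t\}$. The *compression* with shift $\sigma$ and finite multiset of real nodes $Z$ sets

$$N_t=\{x\in U_{t-1}:\hat x\text{ vanishes on }Z\},\qquad U_t=\{x\in X_t:\langle x,x'\rangle_\sigma=0\ \text{ for all }x'\in N_t\},$$

where vanishing is understood with multiplicity. We use it only when $\langle\cdot,\cdot\rangle_\sigma$ is positive definite on $N_t$. In that case

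$$X_t=U_t\oplus N_t,\qquad\dim U_t\le|Z|+1.\tag{2.2}$$

Given a later step $h$, put $W_t=U_t\oplus\operatorname{span}\{v_{t+1},\dots,v_h\}$ for $1\le t<h$. Thus $W_1=\mathcal K_h$ and $W_{h-1}=X_h$. Since $(A+\sigma I)N_t\subseteq\mathcal K_t$, a compression at step $t$ gives

$$W_{t-1}=W_t\oplus N_t,\qquad\langle W_t,N_t\rangle_\sigma=0.\tag{2.3}$$

### 2.3 Curvature retained after several compressions

A *phase* $P$ is a set of consecutive compression steps with a common shift $\sigma_P$. We write $N_P=\sum_{t\in P}N_t$. The following estimate charges one error to each phase, whatever its length.

**Proposition 2.3** *Let $\xi>0$ and $h\ge2$ satisfy $\theta_h\le-\xi<\theta_{h-1}$. Put $y=y_h(\xi)$ and let $1\le t<h$. Suppose that steps $2,\dots,t$ are compressions whose shifts are nonincreasing and at least $2\xi$. Partition these steps into phases, and suppose that*

$$|\hat x(\xi)|\le\eta_P\|x\|\,\|y\|\quad(x\in N_P),\qquad\sum_P\frac{\sigma_P}{\xi}\,\eta_P^2\le\delta<1.\tag{2.4}$$

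*Then $W_t$ contains a nonzero vector $x$ with $\rho(x)\le-\xi\big(1-\frac{\delta}{1-\delta}\big)$.*

*Proof* For $\sigma\ge2\xi$ and $x\in\mathcal K_{h-1}$ we have $\|x\|_\sigma^2\ge(\sigma-\xi)\|x\|^2$. We maintain a correction $g\in\mathcal K_{h-1}$, initially zero, such that $y-g$ belongs to the current space $W_j$.

Consider a phase $P=\{j+1,\dots,j'\}$ with shift $\sigma$. By (2.3), $W_j=W_{j'}\oplus N_P$, and this sum is orthogonal for $\langle\cdot,\cdot\rangle_\sigma$. Let $\Pi$ be the orthogonal projector onto $N_P$ for this form. Then

$$(I-\Pi)(y-g)=y-g'\in W_{j'},\qquad g'=\Pi y+(I-\Pi)g,$$

and $\|g'\|_\sigma^2\le\|\Pi y\|_\sigma^2+\|g\|_\sigma^2$. The vector $p=\Pi y$ is orthogonal to $v_h$, so (2.1) and (2.4) give

$$\|p\|_\sigma^2=\langle p,y\rangle_\sigma=(\sigma-\xi)\hat p(\xi)\le\sqrt{\sigma-\xi}\;\eta_P\|p\|_\sigma\|y\|.$$

Hence $\|p\|_\sigma^2\le\sigma\eta_P^2\|y\|^2$. Lowering the shift does not increase $\|g\|_\sigma$. After the last phase we therefore have $\|g\|_{2\xi}^2\le\delta\xi\|y\|^2$. In particular, $\nu=\|g\|/\|y\|$ satisfies $\nu^2\le\delta$.

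The matrix $T_{h-1}+\xi I$ is positive definite and $T_h+\xi I$ is not. Thus $\langle y,y\rangle_\xi=\chi_h(\xi)\phi_h(\xi)\le0$. Also $\langle g,y\rangle_\xi=0$ by (2.1). For $x=y-g$ we obtain

$$\rho(x)+\xi\le\frac{\|g\|_{2\xi}^2-\xi\|g\|^2}{\|y-g\|^2}\le\xi\,\frac{\delta-\nu^2}{(1-\nu)^2}\le\frac{\xi\delta}{1-\delta}.$$

The last inequality is equivalent to $(\nu-\delta)^2\ge0$. □

To verify (2.4) we apply Proposition 2.2 at the last step $t$ of a phase, using nodes common to all its steps. Note that $N_P\subseteq\mathcal K_t$ and $1\le\|y_t(\xi)\|\le\|y\|$.

## 3 One-pass computation of negative curvature directions

Both algorithms accompany an unmodified Lanczos run and maintain the best unit direction $d_t$ found so far.

### 3.1 The number of stored vectors is prescribed

The algorithm in Table 1 uses a short geometric sequence of nodes, which moves towards zero as $I_t$ shrinks.

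**Table 1** Algorithm NC1

> **Data:** $\omega$, an integer $m\ge1$, and $q=\max\{4,(2/\omega)^{2/m^2}\}$.
>
> **Step 1:** Perform Lanczos step 1. Set $U_1=\mathcal K_1$ and $d_1=v_1$.
>
> **Step $t\ge2$:** Perform Lanczos step $t$.
> 1. Find a unit minimizer of $\rho$ on $X_t$. Let $d_t$ be this vector or $d_{t-1}$, whichever has smaller $\rho$.
> 2. Let $G_t$ be the largest power of $q$ in $I_t$, if there is one.
> 3. If $G_t$ exists and $\rho(d_t)>-G_t/2$, compress with shift $G_t/2$ and nodes $\{0\}\cup\{G_tq^{-l}:1\le l\le m-1\}$. Otherwise set $U_t=\operatorname{span}\{y_t(0)\}$.

The test on $\rho(d_t)$ ensures that the form used in the compression is positive definite on $X_t$.

For comparison, we recall the direction of [8, Theorem 3.2 and Sect. 3.2]. There $\bar n=n$, the matrix $R_n$ has columns $\pm v_1,\dots,\pm v_n$, and $R_n^TAR_n=\tilde L_nB\tilde L_n^T$. Here $\tilde L_n$ is nonsingular lower triangular, and $B$ is block diagonal with blocks of order one or two. The direction is $d^{\rm FR}=R_n\tilde L_n^{-T}z$, where $z$ is a leftmost eigenvector of $B$ supported on one block.

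**Theorem 3.1** *Algorithm* NC1 *keeps at most $m+2$ vectors and has the following properties.*

(i) *If Condition B holds, then at every step $k$ with $\theta_k<0$,*
$$0>\theta_k\ge\Gamma_m\,\rho(d_k),\qquad\Gamma_m=\max\{8,\ 2(2/\omega)^{2/m^2}\}.$$

(ii) *Whether or not Condition B holds, $\rho(d_n)\le\rho(d^{\rm FR})$ whenever $d^{\rm FR}$ is defined.*

*Proof* We first show by induction that $y_t(0)\in U_t$. The vector $y_t(0)=y_{t-1}(0)+\phi_t(0)v_t$ lies in $X_t$. In a compression, (2.1) gives $\langle x,y_t(0)\rangle_\sigma=\sigma\hat x(0)=0$ for $x\in N_t$, so $y_t(0)\in U_t$. In the other branch this holds by definition. Thus $U_t\subseteq X_t$ in both branches, and $\dim U_t\le m+1$ by (2.2). One more vector holds $d_t$.

(i) Let $\xi$ be the largest power of $q$ not exceeding $-\theta_k$, and let $h\le k$ be the first step with $\theta_h\le-\xi$. Since $\Gamma_m=2q$ and $-\theta_k<q\xi$, it suffices to prove $\rho(d_h)\le-\xi/2$. We may assume that $h\ge2$ and $\rho(d_{h-1})>-\xi/2$.

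By Proposition 2.1, $G_t\ge\xi$ for $2\le t<h$. All these steps are therefore compressions, and $G_t$ is nonincreasing. Let $t'$ be the last of them with $G_t>\xi$, or $t'=1$ if there is none. Divide steps $2,\dots,t'$ into phases according to the value $G_t=q^i\xi$, $i\ge1$. Their shifts are at least $q\xi/2\ge2\xi$.

If $i<m$, then $\xi$ is a node and we take $\eta_P=0$. If $i\ge m$, we use Proposition 2.2(i) with $S=q^i\xi$. The node $0$ contributes $1/(q^i-1)\le\frac43q^{-i}$. The node $Sq^{-l}>\xi$ contributes at most $q^{-l}$. So we may take

$$\eta_P=\tfrac43\,\omega^{-1}q^{-i-m(m-1)/2}.$$

It follows that

$$\sum_P\frac{\sigma_P}{\xi}\eta_P^2\le\frac89\,\omega^{-2}q^{-m(m-1)}\sum_{i\ge m}q^{-i}\le\frac{32}{27}\,\omega^{-2}q^{-m^2}\le\frac8{27}.$$

Proposition 2.3 gives $x\in W_{t'}$ with $\rho(x)\le-\frac{11}{19}\xi$, so $\langle x,x\rangle_{\xi/2}<0$.

Each remaining step $t'<t<h$ has shift $\xi/2$, and this form is positive definite on $N_t$. By (2.3), deleting the component of $x$ in $N_t$ leaves a vector of $W_t$ on which the form is still negative. Thus $X_h=W_{h-1}$ contains a vector with $\rho<-\xi/2$.

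(ii) Let $t$ be the last index of the block supporting $z$. Then $\tilde L_n^{-T}z$ is supported on indices at most $t$, and $\tilde L_nBz$ on indices at least $t-1$. If $t=1$, then $d^{\rm FR}$ is parallel to $d_1$. Otherwise $d^{\rm FR}\in\mathcal K_t$ and $Ad^{\rm FR}\perp\mathcal K_{t-2}$, with $\mathcal K_0=\{0\}$. The first $t-2$ rows of $T_t$ are independent, so these conditions define a plane. By (2.1) this plane contains $y_{t-1}(0)$, and it also contains $v_t$. Hence

$$d^{\rm FR}\in\operatorname{span}\{y_{t-1}(0),v_t\}\subseteq X_t,\tag{3.1}$$

and $\rho(d_n)\le\rho(d_t)\le\rho(d^{\rm FR})$. □

### 3.2 The accuracy is prescribed

To approach the factor one, we keep a separate subspace for each of several intervals $[\tau,2\tau]$, with nodes graded towards $a_t$. A base subspace serves all smaller intervals until they are needed. Table 2 gives the details.

**Table 2** Algorithm NC2

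> **Data:** $\omega$, $\epsilon\in(0,1/2]$, and the integers
> $$D=\lceil\log_2\tfrac1\epsilon\rceil+6,\quad E=D+\lceil\log_2\tfrac1\omega\rceil,\quad w=\lceil\sqrt{E/D}\,\rceil,\quad r=1+\lceil E/w\rceil.$$
>
> **Step 1:** Perform Lanczos step 1. Set $U_1^0=\mathcal K_1$ and $d_1=v_1$. No $\tau$ is open.
>
> **Step $t\ge2$:** Perform Lanczos step $t$.
> 1. Minimize $\rho$ on $U\oplus\operatorname{span}\{v_t\}$ for each subspace $U$ kept at step $t-1$. Let $d_t$ be the best of the unit minimizers and $d_{t-1}$.
> 2. If $I_t$ is empty, keep only $d_t$ and go to the next step.
> 3. Let $G_t$ and $\Delta_t$ be the largest powers of 2 not exceeding $S_t$ and $2^{-w-1}(S_t-a_t)$, respectively.
> 4. Form a multiset $Y_t$. For each $l=0,\dots,w+1$, insert $D$ copies of each of the three multiples of $2^l\Delta_t$ in $(a_t,a_t+3\cdot2^l\Delta_t]$. For $l=0$, insert $r$ further copies of each.
> 5. Call a power $\tau$ of 2 *open* if $2^{-w-1}G_t\le\tau\le G_t$ and $a_t<2\tau$. For each open $\tau$, obtain $U_t^\tau$ by compression with shift $4\tau$ and the nodes of $Y_t$ in $[\tau,2\tau]$. Start from $U_{t-1}^\tau$ if $\tau$ was open at step $t-1$, and from $U_{t-1}^0$ otherwise.
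> 6. Obtain $U_t^0$ from $U_{t-1}^0$ by compression with shift $2G_t$ and $r$ copies of the node $0$. Keep $d_t$, $U_t^0$ and the $U_t^\tau$ with $\tau$ open.

All shifts used at step $t$ exceed $a_t$, so the compressions are well defined.

**Theorem 3.2** *Algorithm* NC2 *keeps at most*

$$7r+(6D+1)(w+2)+2=O\Big(\sqrt{\log\tfrac1\epsilon\,\log\tfrac1{\epsilon\omega}}\Big)$$

*vectors. If Condition B holds, then $\theta_k\ge(1+\epsilon)\rho(d_k)$ at every step $k$ with $\theta_k<0$.*

*Proof* At most $w+2$ values of $\tau$ are open. We have $|Y_t|=3D(w+2)+3r$, and each node lies in at most two intervals $[\tau,2\tau]$. The count follows from (2.2). Its order follows from $w\le2\sqrt{E/D}$ and $r\le2+\sqrt{DE}$.

Let $\tau$ be the power of 2 with $\tau\le-\theta_k<2\tau$. Let $\xi$ be the largest multiple of $2^{-D}\tau$ not exceeding $-\theta_k$. Then $\tau\le\xi<2\tau$ and $\xi\ge(1-2^{-D})|\theta_k|$. Let $h\le k$ be the first step with $\theta_h\le-\xi$. We claim that

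$$\rho(d_h)\le-(1-2^{-D})\xi.\tag{3.2}$$

This proves the theorem, since $2^{-D}\le\epsilon/64$ implies $(1+\epsilon)(1-2^{-D})^2\ge1$. The claim is clear for $h=1$, so let $h\ge2$.

For $2\le t<h$, Proposition 2.1 gives $a_t<\xi\le S_t$. Hence $\tau$ is open exactly when $G_t\le2^{w+1}\tau$, and once open it stays open through step $h-1$. We follow the subspaces $U_t^0$ until $\tau$ opens, and $U_t^\tau$ from then on. This is one sequence of compressions, with nonincreasing shifts at least $4\tau>2\xi$. We bound the sum in (2.4).

*Steps before $\tau$ opens.* Take one phase for each value $G_t=2^{j+2}\tau$, where $j\ge w$. Here $G_t\in I_t$ and $\xi/(G_t-\xi)\le2^{-j}$. Proposition 2.2(i) allows $\eta_P=\omega^{-1}2^{-jr}$, and $\sigma_P/\xi\le2^{j+3}$. Since $w(r-1)\ge E$, these phases contribute at most

$$8\omega^{-2}\sum_{j\ge w}2^{-j(2r-1)}\le16\,\omega^{-2}4^{-E}\le16\cdot4^{-D}.$$

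*Steps at which $\tau$ is open.* Let $\nu_t$ be the power of 2 with $\nu_t<\xi-a_t\le2\nu_t$, and put

$$\gamma_t=\max\{\Delta_t,\nu_t\},\qquad z_t=\gamma_t\lceil\xi/\gamma_t\rceil.$$

Both $\Delta_t$ and $\nu_t$ are nonincreasing. We have $\nu_t<2\tau$ and $\Delta_t<2^{-w}G_t\le2\tau$. So $\gamma_t\le\tau$, and therefore $z_t\in[\tau,2\tau]$. Furthermore,

$$a_t<z_t<\xi+\gamma_t\le a_t+3\gamma_t,\qquad\nu_t<S_t-a_t<2^{w+2}\Delta_t.$$

Thus $\gamma_t=2^l\Delta_t$ for some $0\le l\le w+1$, and $z_t$ is a node of multiplicity at least $D$. Its multiplicity is at least $r$ if $\gamma_t=\Delta_t$.

The steps with $\gamma_t\le2^{-D}\tau$ form one phase. There $z_t=\xi$, so $\eta_P=0$. Each of the $D$ remaining values $\gamma=\tau,\tau/2,\dots,2^{1-D}\tau$ gives at most two phases, with the fixed node $z=\gamma\lceil\xi/\gamma\rceil$.

- If $\gamma_t=\gamma=\nu_t$, then $z-\xi<\gamma<\xi-a_t$. Proposition 2.2(ii) allows $\eta_P=2^{-D}$.
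- If $\gamma_t=\gamma>\nu_t$, then $\gamma=\Delta_t$ and $\xi-a_t\le\gamma$. Hence $S_t-\xi\ge2^w\gamma$. Proposition 2.2(i) with $S=S_t$ allows $\eta_P=\omega^{-1}2^{-wr}\le2^{-D}$.

In these phases $\sigma_P/\xi\le4$. Altogether (2.4) holds with $\delta=(16+8D)4^{-D}$. Since $D\ge7$, we have $\delta\le\frac9{16}2^{-D}$ and $\delta/(1-\delta)\le2^{-D}$. Proposition 2.3 with $t=h-1$ gives (3.2). □

### 3.3 Use within a truncated Newton method

Let $\bar m$ be the bound on the number of kept vectors. With each vector we record its $t$ coordinates in the Lanczos basis. These coordinates and $T_t$ determine all the polynomials, forms and minimizers in Tables 1 and 2. The new vectors are linear combinations of the old ones and $v_t$, so they can overwrite them one component at a time.

A step therefore needs no additional product with $A$. It costs $O(n\bar m^2)$ operations, plus work on $O(t\bar m+\bar m^2)$ scalars. These scalars are not included in our vector counts; for $t$ of order $n$ they increase the storage by a constant factor. The same Lanczos run can supply the Newton-type direction.

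**Corollary 3.3** *Let $\lambda=\lambda^{\min}(A)<0$ and let Condition B hold. Put $\Gamma=\Gamma_m$ for* NC1 *and $\Gamma=1+\epsilon$ for* NC2. *Then $d_{\bar n}$ satisfies* (1.2). *Moreover, $\lambda\ge2\Gamma\rho(d_k)$ at every step $k\ge1+\sqrt{\|A\|/|\lambda|}\,\ln(2/\omega)$.*

*Proof* The invariant space $\mathcal K_{\bar n}$ contains the nonzero projection of $v_1$ on the leftmost eigenspace. So $\theta_{\bar n}=\lambda$, which gives the first claim.

For the second we use the classical Chebyshev argument (see [10, 12]). Suppose $\theta_k>\lambda/2$, and let $p$ be the Chebyshev polynomial of degree $k-1$ for $[\lambda/2,\|A\|]$, with maximum modulus one there. Then $\omega|p(\lambda)|\le\|p(A)v_1\|=\|p(T_k)e_1\|\le1$. Put $c=|\lambda|/\|A\|\le1$. The affine map of this interval onto $[-1,1]$ sends $\lambda$ to a point of modulus at least $1+2c/3\ge\cosh\sqrt c$. Thus $|p(\lambda)|>\frac12e^{(k-1)\sqrt c}\ge1/\omega$, a contradiction. □

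At outer iteration $j$, take $d^j=\pm d_k$ with the nonascent sign if $\rho(d_k)<0$, and $d^j=0$ otherwise. Suppose that all iterations satisfy Condition B with the same $\omega$, and are run as long as Corollary 3.3 requires. Then the directions are bounded and (1.1) holds.

Condition B can be obtained by randomization. Let $n\ge3$ and let $\zeta$ be uniform on the unit sphere. The density of $u^T\zeta$ is at most $\sqrt{n/(2\pi)}$. For $p\in(0,1)$, any interval of length $2p/\sqrt n$ thus has probability less than $p$. So Condition B holds with probability at least $1-p$ in each of these cases:

- $b=\zeta$ and $\omega=p/\sqrt n$;
- $b=-\nabla f(x_j)+\eta\|\nabla f(x_j)\|\zeta$, with $\nabla f(x_j)\ne0$, $0<\eta<1$ and $\omega=\eta p/(2\sqrt n)$.

In the first case $\Gamma_m=\max\{8,2(4n/p^2)^{1/m^2}\}$, and NC2 keeps $O(\sqrt{\log n})$ vectors for fixed $\epsilon$ and $p$. For example, eight vectors ($m=6$) give the factor 8 for any symmetric matrix of order $3\le n\le10^{12}$, with probability at least $1-10^{-4}$.

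## 4 Lower bounds on the storage

A *one-pass method with storage* $m\ge1$ keeps, after Lanczos step $t$, a subspace

$$\mathcal U_t\subseteq\mathcal U_{t-1}+\operatorname{span}\{v_t\},\qquad\dim\mathcal U_t\le m,\qquad\mathcal U_0=\{0\}.$$

This subspace may be any deterministic function of $\omega,b,Av_1,\dots,Av_t$; scalar work is unrestricted. At termination the method returns a nonzero $d\in\mathcal U_{\bar n-1}+\operatorname{span}\{v_{\bar n}\}$. It *attains the factor* $\Gamma>0$ if (1.2) holds for all pairs $(A,b)$, of any order, that satisfy Condition B and $\lambda^{\min}(A)<0$. Necessarily $\Gamma\ge1$. Algorithms NC1 and NC2 belong to this class, with the storage stated in Sect. 3.

We use matrices that cannot be told apart before the last step. Fix $Q>1$ and $N\ge2$. For $l=0,\dots,N-1$, put $\mu_l=Q^{-l}$, $c_l=\sqrt{\mu_l}$ and $\psi_l(s)=\mu_l/(\mu_l+s)$. With $M=\operatorname{diag}(\mu_l)$ and $s>0$, define

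$$A_s=\begin{pmatrix}M&-c\\-c^T&\sum_l\psi_l(s)-s\end{pmatrix},\qquad b=\begin{pmatrix}b'\\0\end{pmatrix},\qquad b'_l=\frac1{c_l\prod_{j\ne l}(\mu_j-\mu_l)}.$$

**Proposition 4.1** *The matrix $A_s$ is nonsingular, $\lambda^{\min}(A_s)=-s$, and $\bar n=n=N+1$. Moreover:*

(i) *The component of $b/\|b\|$ along the leftmost unit eigenvector has modulus $\omega_s=1/(\|b\|\,\|u_s\|)$. Here $u_s$ has entries $c_l\prod_{j\ne l}(\mu_j+s)$, followed by the last entry $\prod_j(\mu_j+s)$. Also*
$$|b'_l|\le Q^{[(N-1)^2-(N-1-l)^2]/2}\prod_{j\ge1}(1-Q^{-j})^{-2}.\tag{4.1}$$

(ii) *Suppose a one-pass method with storage $m$ satisfies* (1.2) *on $(A_{s_i},b)$ for $i=0,\dots,N-1$. Put $s_i'=s_i/\Gamma$. Then there is an $N\times N$ matrix $H=(h_{il})$ of rank at most $m$ such that, for each $i$,*
$$\sum_l\frac{(h_{il}-\psi_l(s_i'))^2}{\psi_l(s_i')}\le s_i-s_i'+\sum_l\big(\psi_l(s_i')-\psi_l(s_i)\big).\tag{4.2}$$

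*Proof* Multiplication gives $A_su_s=-su_s$. The other $N$ eigenvalues are positive by interlacing with $M$.

Up to sign, $c^TM^jb'$ is the divided difference of $x^j$ at the $\mu_l$. It vanishes for $j\le N-2$ and is nonzero for $j=N-1$. Thus $A_s^jb=(M^jb',0)$ for $j\le N-1$. Since the $\mu_l$ are distinct and the $b'_l$ are nonzero, $\mathcal K_N=\mathbb R^N\times\{0\}$ and $v_{N+1}=\pm e_{N+1}$. The first $N$ Lanczos steps do not depend on $s$.

(i) The partial fraction expansion of $1/\prod_j(\mu_j+s)$ gives $b^Tu_s=1$. For (4.1), write $|\mu_j-\mu_l|=\max\{\mu_j,\mu_l\}(1-Q^{-|j-l|})$. The resulting exponent of $Q$ is $l/2+l(l-1)/2+l(N-1-l)$, which equals the one displayed.

(ii) The space $\mathcal U_N$ is the same for all $s$. Since $M$ is positive definite, the output for $s_i$ has nonzero last entry. Scale it to $d=(x,1)$; then $(x,0)\in\mathcal U_N$. Setting $h_{il}=c_lx_l$ gives $\operatorname{rank}H\le m$. Completing the squares in $d^T(A_{s_i}+s_i'I)d\le0$ gives (4.2). □

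**Theorem 4.2** *Suppose a one-pass method with storage $m$ attains the factor $\Gamma$.*

(i) *Then $\Gamma>10^{-4}(2\omega)^{-2/m^2}$.*

(ii) *If $\Gamma=1+\epsilon$ and $\omega\le\epsilon\le e^{-28}$, then $m>\frac1{20}\sqrt{\ln(1/\epsilon)\ln(1/\omega)}$.*

*Consequently, for $\omega\le\epsilon\le1/4$, the least storage with which a one-pass method attains $1+\epsilon$ is $\Theta\big(\sqrt{\ln(1/\epsilon)\ln(1/\omega)}\big)$, with absolute constants.*

*Proof* (i) Let $Q=(2\omega)^{-2/m^2}$. As $\Gamma\ge1$, we may assume $Q\ge10^4$. It suffices to exclude $\Gamma=10^{-4}Q$. Take $N=m+1$ and $s_i=\mu_i/100$, so that $s_i'=100\mu_i/Q$.

By (4.1), $\|b\|\le1.01\,Q^{m^2/2}$. Since $\mu_0+s_i\le1.01$ and $\mu_j+s_i\le1$ for $j\ge1$, we have $\|u_{s_i}\|\le1.01(1+\sum_l\mu_l)^{1/2}<1.5$. Hence $\omega_{s_i}\ge\frac12Q^{-m^2/2}=\omega$, and Proposition 4.1(ii) applies.

The right-hand side of (4.2) is at most

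$$s_i+\sum_{l\le i}\frac{s_i}{\mu_l}+\sum_{l>i}\frac{\mu_l}{s_i'}<0.04.$$

So $|h_{il}-\psi_l(s_i')|\le0.2\sqrt{\psi_l(s_i')}$. For $l\le i$ we have $0.99\le\psi_l(s_i')\le1$, and for $l>i$ we have $\psi_l(s_i')\le0.01\,Q^{-(l-i-1)}$. Therefore

$$|h_{il}-1|\le0.21\quad(l\le i),\qquad|h_{il}|\le0.03\cdot100^{-(l-i-1)}\quad(l>i).$$

It follows that

$$\sum_{l\ne i}3^{l-i}|h_{il}|\le0.605+0.1<0.79\le h_{ii}.$$

Thus $H$ is diagonally similar to a strictly diagonally dominant matrix. Its rank is $m+1$, a contradiction.

(ii) Put $L=\ln(1/\omega)$ and $\Lambda=\ln(1/\epsilon)\le L$, and suppose $m\le\sqrt{L\Lambda}/20$. Take

$$\gamma=28/\Lambda\le1,\qquad Q=e^\gamma,\qquad N=2m,\qquad s_i=(1+\epsilon)\mu_i.$$

Comparing decreasing sums with integrals gives

$$-\sum_{j\ge1}\ln(1-e^{-j\gamma})\le\frac{\pi^2}{6\gamma},\qquad-\sum_{j\ge1}\ln\tanh\frac{j\gamma}2\le\frac{\pi^2}{4\gamma}.\tag{4.3}$$

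By (4.1) and (4.3), $\|b\|\le\sqrt N\exp(\gamma N^2/2+\pi^2/(3\gamma))$. Also $\|u_{s_i}\|\le\sqrt{N+1}\,3^N$. Hence

$$\ln\frac1{\omega_{s_i}}\le2\gamma m^2+\frac4\gamma+5m\le\Big(\frac{56}{400}+\frac17+\frac14\Big)L<L,$$

and Proposition 4.1(ii) applies, with $s_i'=\mu_i$.

Let $K$ have entries $K_{il}=\mu_l/(\mu_l+\mu_i)$. Since $\psi_l(\mu_i)-\psi_l(s_i)\le\epsilon e^{-\gamma|l-i|}$, the right-hand side of (4.2) is at most $4\epsilon/\gamma$. As $\psi_l\le1$, we get $\|H-K\|_F^2\le4N\epsilon/\gamma$.

Let $J$ be lower bidiagonal, with diagonal entries $1$ and subdiagonal entries $-1$. Then $\det J=1$ and $\|J\|\le2$. Since $K_{il}$ increases with $i$, the matrix $JK$ is nonnegative with column sums at most one. So $\|JK\|_F^2\le N$, and the squares of its $m$ largest singular values have mean at most 2.

Since $\operatorname{rank}JH\le m$, the Eckart–Young theorem shows that the squares of the other $m$ singular values have mean at most $\|J(K-H)\|_F^2/m\le32\epsilon/\gamma$. The arithmetic–geometric mean inequality yields

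$$(\det K)^2\le(64\epsilon/\gamma)^m.$$

On the other hand, Cauchy's determinant formula [3] gives

$$\det K=2^{-N}\prod_{i<l}\tanh^2\frac{(l-i)\gamma}2.$$

By (4.3), $(\det K)^2\ge(e^{-2\pi^2/\gamma}/16)^m$. Using $\gamma\ge e^{-1/\gamma}$, $1024<e^{7/\gamma}$ and $2\pi^2<20$, we reach the contradiction

$$\epsilon\ge\frac{\gamma}{1024}\,e^{-2\pi^2/\gamma}>e^{-28/\gamma}=\epsilon.$$

For the final assertion, the upper bound is Theorem 3.2. The lower bound is (ii) when $\epsilon\le e^{-28}$. When $e^{-28}<\epsilon\le1/4$, part (i) gives $m^2>\ln(1/\omega)/10$, which suffices. □

The proof of (i) also shows that Theorem 3.1 improves the direction of [8] itself, as well as its bound. Take $m=1$ and $\omega\le1/200$, so that $n=3$. Since $T_2$ is positive definite, (3.1) places $d^{\rm FR}$ in $\operatorname{span}\{y_2(0),v_3\}$, and $y_2(0)$ does not depend on $s$. On one of the two test matrices, $d^{\rm FR}$ therefore loses a factor larger than $10^{-4}(2\omega)^{-2}$. Algorithm NC1 with four vectors loses at most $2\sqrt{2/\omega}$.

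## 5 Conclusions

Given a lower bound $\omega$ on the leftmost component of the starting vector, one Lanczos run yields negative curvature directions whose quality is independent of the matrix. For deterministic one-pass methods we have determined the exponent of $\omega$ up to two vectors. We have also determined the storage for the factor $1+\epsilon$ up to a constant, when $\omega\le\epsilon\le1/4$.

The lower bounds concern worst-case starting vectors, and we do not claim that they hold for random ones. All results assume exact arithmetic. The behaviour of the algorithms under rounding, and their performance inside optimization codes, remain to be studied.

## References

1. Casulli, A.A., Kressner, D., Shao, N.: Lanczos with compression for symmetric eigenvalue problems. arXiv:2602.20948 (2026)
2. Casulli, A.A., Simunec, I.: A low-memory Lanczos method with rational Krylov compression for matrix functions. arXiv:2403.04390 (2024)
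3. Davis, P.J.: Interpolation and Approximation. Dover, New York (1975)
4. De Leone, R., Fasano, G., Roma, M., Sergeyev, Y.D.: Iterative Grossone-based computation of negative curvature directions in large-scale optimization. J. Optim. Theory Appl. **186**, 554–589 (2020)
5. van Dorsselaer, J.L.M., Hochstenbach, M.E., van der Vorst, H.A.: Computing probabilistic bounds for extreme eigenvalues of symmetric matrices with the Lanczos method. SIAM J. Matrix Anal. Appl. **22**, 837–852 (2000)
6. Fasano, G., Lucidi, S.: A nonmonotone truncated Newton–Krylov method exploiting negative curvature directions, for large scale unconstrained optimization. Optim. Lett. **3**, 521–535 (2009)
7. Fasano, G., Piermarini, C., Roma, M.: Exploiting effective negative curvature directions via SYMMBK algorithm, in Newton–Krylov methods. Comput. Optim. Appl. (2025). DOI 10.1007/s10589-025-00650-7
8. Fasano, G., Roma, M.: Iterative computation of negative curvature directions in large scale optimization. Comput. Optim. Appl. **38**, 81–104 (2007)
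9. Gould, N.I.M., Lucidi, S., Roma, M., Toint, P.L.: Exploiting negative curvature directions in linesearch methods for unconstrained optimization. Optim. Methods Softw. **14**, 75–98 (2000)
10. Golub, G.H., Van Loan, C.F.: Matrix Computations, 3rd edn. Johns Hopkins University Press, Baltimore (1996)
11. Jegerlehner, B.: Krylov space solvers for shifted linear systems. arXiv:hep-lat/9612014 (1996)
12. Kuczyński, J., Woźniakowski, H.: Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. SIAM J. Matrix Anal. Appl. **13**, 1094–1122 (1992)
13. Liu, Y., Roosta, F.: MINRES: from negative curvature detection to monotonicity properties. SIAM J. Optim. **32**, 2636–2661 (2022)
14. Lucidi, S., Rochetich, F., Roma, M.: Curvilinear stabilization techniques for truncated Newton methods in large scale unconstrained optimization. SIAM J. Optim. **8**, 916–939 (1998)
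15. McCormick, G.P.: A modification of Armijo's step-size rule for negative curvature. Math. Program. **13**, 111–115 (1977)
16. Moré, J.J., Sorensen, D.C.: On the use of directions of negative curvature in a modified Newton method. Math. Program. **16**, 1–20 (1979)
17. Royer, C.W., O'Neill, M., Wright, S.J.: A Newton-CG algorithm with complexity guarantees for smooth unconstrained optimization. Math. Program. **180**, 451–488 (2020)
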